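# Matching the Optimal Histogram on $d$ Attributes Is NP-Hard Even with $B^{d^{\Omega(1)}}$ Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram on $d$ attributes partitions an array of frequencies into disjoint boxes and stores one value per box. For one attribute, the histogram with $B$ buckets and least sum squared error can be computed exactly. For more attributes, the standard remedy is to match the optimal error by using extra buckets. In polynomial time, $2B$ buckets suffice for two attributes, and $O(B^{(d+1)/3})$ suffice for any fixed $d\ge3$.

We show that the exponent must grow polynomially with $d$ unless P = NP. For every sufficiently large fixed $d$, it is NP-hard to match the error of the best $B$-bucket histogram using $B^{g}$ buckets, for some $g=\Omega((d/\log d)^{1/4})$. This holds when the array is given in full and any partition into boxes may be returned. It also holds if the error may exceed the optimum by a certain factor $\alpha_d>1$, which tends to 1 as $d$ grows. When errors are weighted by a workload of point queries, we obtain $g=\Omega((d/\log d)^{1/3})$, even for arrays with two distinct frequencies.

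## 1 Introduction

Queries often restrict several attributes at once. When those attributes are correlated, a good estimate requires a summary of their joint distribution. The natural summary is a multidimensional histogram, which divides the array of frequencies into boxes, called *buckets*, and replaces the frequencies in each bucket by their average. The histogram with $B$ buckets and least *sum squared error* (SSE) is called *V-Optimal*.

Jagadish, Koudas, Muthukrishnan, Poosala, Sevcik and Suel [JKM+98] showed how to compute this histogram for one attribute. They also gave a faster algorithm that uses a few extra buckets and has error no larger than the optimum for $B$. Guarantees of this kind are essential for several attributes, since the exact problem is NP-hard already for two [MPS99]. However, the number of buckets in the known guarantee has an exponent that increases with $d$.

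This raises two questions.

(1) How many buckets must a polynomial-time algorithm use to match the error of the best histogram with $B$ buckets?

(2) Given an error limit, how close can such an algorithm come to the least number of buckets that meets it?

The cost of reading a $d$-dimensional array does not answer these questions. We fix $d$, supply the whole array, and allow any polynomial running time, with a degree that may depend on $d$. An algorithm can then list all boxes and solve linear or semidefinite programs over them. One might hope that $O(B)$ buckets would suffice, or at least $O(B^{100})$.

**Our Contributions.** We prove that no exponent works in all dimensions unless P = NP.

In Section 4, we show that for every sufficiently large fixed $d$, question (1) requires an exponent of $\Omega((d/\log d)^{1/4})$ under this assumption. Together with the known upper bound, this shows that the best exponent achievable in polynomial time is $d^{\Theta(1)}$.

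The proof has two main parts. One is a way of repeating a hard packing problem $q$ times so that the losses multiply, while the number of variables grows only as $q\log q$. The other is an encoding of each variable by several attributes, under which it is cheap to isolate a value and expensive to certify that no value is present.

In Section 5, we derive the same bound for question (2). In Section 6, we raise the exponent to $\Omega((d/\log d)^{1/3})$ for the workload-weighted metric proposed in [JKM+98]. Section 7 lists the remaining questions.

All of our results concern disjoint buckets and error factors equal or very close to 1. They are asymptotic in $d$, and the constants in the reductions are large.

## 2 Related Work

In the database literature, the algorithms of [JKM+98] were followed by fast approximations for one attribute [GKS06, ADH+15]. Muthukrishnan, Poosala and Suel [MPS99] proved NP-hardness for two attributes. They also used dynamic programming to optimize over *hierarchical* histograms, which are formed by repeatedly cutting a box in two. Constant-factor hardness is known for a related min-max tiling problem [KMP98]. These are the closest published lower bounds that we know of, and they leave open even a constant-factor increase in the number of buckets. Other work allows overlapping buckets [TGIK02], or error up to twice the optimum plus an additive term [DLS18]. Our theorems do not address those settings.

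In computational geometry, hierarchical histograms appear as binary space partitions. A partition of a rectangle into $B$ rectangles has a hierarchical refinement with at most $2B$ parts [BDM02]. Hershberger, Suri and Tóth [HST05] proved that for fixed $d\ge3$, every partition of a box into $B$ boxes has a hierarchical refinement with $O(B^{(d+1)/3})$ parts. Refinement does not increase SSE, so dynamic programming gives the upper bounds quoted above. The lower bounds of [HST05] concern hierarchical refinements only, and their exponent tends to the golden ratio. Our three arc types and our periodic arrays follow the interlocking rods of [PY92, HST05].

In complexity theory, decision trees have been separated from partitions into subcubes by Göös, Pitassi and Watson [GPW15] and by Ambainis, Kokainis and Kothari [AKK16]. We borrow two ideas from that work. Pointers can make a certificate unique, and a conjunction of tests pays for only one failed test. We also use the uniqueness of a sink in a tournament, as in [CMS19]. Those separations bound trees, whereas we must bound all partitions.

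Finally, plain repetition of a packing problem leads to strong graph powers, whose independence numbers can behave erratically [AL06]. We modify the problem before repeating it, in the spirit of [FK00], and analyze the result with the spread lemma of [ALWZ21].

## 3 Definitions and Problem Formulation

Let $F$ be a $d$-dimensional array of integers, given explicitly. A *bucket* is a product of $d$ intervals of indices, and a *histogram* is a partition of the index set into buckets. For any set $P$ of indices, let

$$SSE(P)=\min_h\sum_{p\in P}w(p)\,(F[p]-h)^2 .$$

We take $w=1$ except in Section 6, where the nonnegative rational weights $w$ are part of the input. The SSE of a partition is the sum over its parts. We write $SSE^*(B)$ for the least SSE of a histogram with at most $B$ buckets.

**Definition 1 (Space-bounded problem).** *Given $F$ and $B$, find a histogram with SSE at most $SSE^*(B)$. The* size exponent *$e(d)$ is the infimum of all $e$ for which a polynomial-time algorithm does this in dimension $d$ with $O(B^e)$ buckets.*

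**Definition 2 (Error-bounded problem).** *Given $F$ and $\Delta\ge0$, let $B^*$ be the least $B$ with $SSE^*(B)\le\Delta$. An $(\alpha,\beta)$-approximation returns at most $\beta B^*$ buckets with SSE at most $\alpha\Delta$.*

Most of the proof takes place in a simpler setting.

**Definition 3.** *Let $\Sigma$ be a finite alphabet. A* flat *$P\subseteq\Sigma^d$ is obtained by fixing the symbols in a set $\mathrm{fix}(P)$ of coordinates and leaving the others free. Its* width *is $|\mathrm{fix}(P)|$. A* flat partition *is a partition of $\Sigma^d$ into flats, and its width is the largest width of a part.*

## 4 Space-Bounded Histograms

We proceed in five steps. We pass from buckets to flats, repeat a hard packing problem, represent its variables by groups of coordinates, construct those groups, and finally define the array. We first state two tools.

Call a digraph *cyclic* if its vertices are divided into classes $V_0,V_1,V_2$ and every arc leads from some $V_j$ to $V_{j+1}$, with indices modulo 3. Such an arc has *type* $j$. Two arcs *conflict* if the head of one is the tail of the other. The *value* of the digraph is the largest fraction of its arcs that are pairwise free of conflicts.

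**Lemma 1** *There are rationals $0<\kappa_0<\kappa_1<1$ such that it is NP-hard to distinguish cyclic digraphs of value at least $\kappa_1$ from those of value at most $\kappa_0$.*

**Proof.** There are rationals $0<a<b\le1$ for which it is NP-hard to distinguish multigraphs whose maximum cut has at least a fraction $b$ of the edges from those where it has at most a fraction $a$ [PY91, ALM+98]. Put the vertices in $V_0$, and replace each edge by two directed paths of length three, one in each direction.

A set of arcs is conflict-free exactly when some 0/1 labeling of the vertices makes all of them lead from 0 to 1. With the best labels on its inner vertices, a path contributes two such arcs if it leads from label 0 to label 1, and one otherwise. An edge therefore contributes three arcs out of six if it is cut, and two if it is not. Take $\kappa_0=(2+a)/6$ and $\kappa_1=(2+b)/6$. ∎

A random set $Y$ is *$\rho$-spread* if $\Pr[Z\subseteq Y]\le\rho^{-|Z|}$ for every set $Z$.

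**Lemma 2 (Spread lemma [ALWZ21, FKNP21]; see [MNSZ22] for this form)** *There is an absolute constant $C$ with the following property. Let $q\ge2$, and let $Y$ be a $(C\log q)$-spread random subset of a finite universe, with $|Y|\le q$. Then a uniformly random subset of the universe contains some possible value of $Y$ with probability greater than $1/2$.*

Applying the lemma to a random subset and to its complement shows that any two such random sets have disjoint possible values.

We now fix the constants. Let $\lambda=(\kappa_0+\kappa_1)/2$ and $\delta=\lambda-\kappa_0$. Choose $\eta\in(0,1/2]$, and then $\gamma\in(0,1)$, small enough that

$$\lambda<(1-\eta)^3(\eta/2)^{12\gamma}\,\kappa_1. \tag{1}$$

The integer $q$ is our main parameter, and $M=\lceil C\log q/(\delta\lambda)\rceil$. "Large $q$" always means larger than an absolute constant.

### 4.1 From Buckets to Flats

Let $f$ be an array on $\Sigma^d$, with $\Sigma$ ordered arbitrarily. Let $F$ repeat $f$ a total of $n$ times in each direction, so that $F$ consists of $n^d$ *tiles*. Weights, if present, are repeated in the same way.

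**Lemma 3** *(a) If $f$ has a flat partition of width at most $k$ and SSE at most $E$, then $F$ has a histogram with at most $|\Sigma|^dn^k$ buckets and SSE at most $n^dE$.*

*(b) Let $c<d$ be an integer. If every flat partition of width at most $c$ has SSE at least $E'$, then every histogram of $F$ with at most $\varepsilon n^{c+1}/4^d$ buckets has SSE at least $(1-\varepsilon)n^dE'$.*

**Proof.** (a) The copies of a flat of width $k'$ form $n^{k'}$ buckets, each consisting of $n^{d-k'}$ copies. There are at most $|\Sigma|^d$ flats.

(b) Suppose a bucket meets a tile. Call it *partial* in direction $j$ if its $j$th interval does not contain that of the tile. An interval overlaps at most two periods without containing them. Hence a bucket is partial in more than $c$ directions on at most $\binom d{c+1}2^{c+1}n^{d-c-1}\le4^dn^{d-c-1}$ tiles.

On at least $(1-\varepsilon)n^d$ tiles, then, every bucket is partial in at most $c$ directions. On such a tile, split each bucket into flats by fixing its partial directions. This gives a flat partition of width at most $c$ and does not increase the error on the tile. So the tile contributes at least $E'$. ∎

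Thus a ratio between widths becomes an exponent on the number of buckets.

### 4.2 Repeating the Packing Problem

Fix a cyclic digraph. We use $q$ *stages*, each with $M$ *lanes* indexed by $\mathbb Z_M$. Every lane has six variables, called *registers*: three vertex registers and three private registers, each triple indexed by $0,1,2$.

A *route* is a sequence $r=((a_1,x_1),\dots,(a_q,x_q))$, where $a_t$ is an arc and $x_t\in\mathbb Z_M^q$. At stage $t$ it takes lane

$$\ell_t=\sum_{s<t}x_s[t].$$

If $a_t$ has type $j$, the route *uses* three registers of this lane. It assigns the tail of $a_t$ to vertex register $j$, the head of $a_t$ to vertex register $j+1$, and $x_t$ to private register $j$. A route thus uses $3q$ registers, and it is determined by its assignment.

Two routes are *compatible* if they agree on every register that both use. A set of routes is *separated* if no two distinct members are compatible.

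The lanes prevent two routes that conflict at one stage from being separated by a later stage. Conflicting arcs have different types and hence different private registers, so the two routes are free to move into different lanes.

**Lemma 4** *If the digraph has value at most $\kappa_0$, then a separated set contains at most a fraction $\lambda^q$ of all routes.*

**Proof.** For $J\subseteq[q]$, define a *$J$-slice* by letting the variables $a_s$ and $x_s[t]$ with $s,t\in J$ range freely and fixing all the others. At every stage outside $J$, the routes of a $J$-slice take the same lane and make the same assignment.

We prove by induction on $h=|J|$ that a separated subset $I$ of a $J$-slice has density at most $\lambda^h$ in it. The case $h=0$ is trivial, and the case $h=q$ is the lemma.

Let $s=\min J$. All routes of the slice take the same lane at stage $s$. For an arc $a$, let $U_a$ be the set of routes in the slice with $a_s=a$, and let $I_a=I\cap U_a$.

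Take any $L\subseteq J\setminus\{s\}$ and prescribe a lane for each stage in $L$. The set $U_a$ is a disjoint union of $(J\setminus(L\cup\{s\}))$-slices of equal size. In each of them, the lanes at the stages in $L$ are constant. Exactly a fraction $M^{-|L|}$ of these slices have the prescribed lanes, because the summands $x_s[t]$ for $t\in L$ are independent and uniform in $U_a$. By induction, the members of $I_a$ with the prescribed lanes have density at most

$$M^{-|L|}\lambda^{h-1-|L|} \tag{2}$$

in $U_a$. Taking $L=\emptyset$ shows that $I_a$ has density at most $\lambda^{h-1}$.

Call $a$ *heavy* if $I_a$ has density at least $\delta\lambda^{h-1}$ in $U_a$. For a uniformly random member of such an $I_a$, consider the set $\{(t,\ell_t):t\in J\setminus\{s\}\}$. By (2), it contains a given nonempty set $Z$ with probability at most $\delta^{-1}(\lambda M)^{-|Z|}\le(\delta\lambda M)^{-|Z|}$. It is therefore $(C\log q)$-spread.

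Suppose two heavy arcs $a,a'$ conflict. By Lemma 2, some $r\in I_a$ and $r'\in I_{a'}$ take different lanes at every stage in $J\setminus\{s\}$. They share no register at those stages, and they agree at the stages outside $J$. At stage $s$ they share exactly one register, and both assign it the vertex at which $a$ and $a'$ conflict. So $r$ and $r'$ are compatible, a contradiction.

At most a fraction $\kappa_0$ of the arcs are therefore heavy. The density of $I$ is at most $\kappa_0\lambda^{h-1}+\delta\lambda^{h-1}=\lambda^h$. ∎

### 4.3 Representing Registers by Coordinates

Let $\Gamma$ be a cyclic group whose order is the larger of $M^q$ and the number of vertices. We encode vertices, and likewise vectors in $\mathbb Z_M^q$, as distinct elements of $\Gamma$. Each register will occupy $m$ coordinates, called its *cells*. An element of $\Sigma^m$ is a *content* of the register.

**Definition 4.** *A* register design *on $m$ cells consists of the following.*

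- *(R1) Certain contents* show *a value in $\Gamma$. Each such content $y$ has a nonempty* witness *$W(y)\subseteq[m]$ of size at most $2m/q$. Every content that agrees with $y$ on $W(y)$ shows the same value and has the same witness.*
- *(R2) There are an* idle *distribution $\mu$ and a* closed *distribution $\mu'$ on contents, and a set $\mathcal T$ of* typical *contents with $\mu(\mathcal T)\ge1-2^{-q^2}$.*
- *(R3) There is an* open *distribution on pairs $(y,z)$, where $y$ is a content and $z$ is a cell, called the* hole. *For each such pair and each $v\in\Gamma$, a content $y^v$ is specified that equals $y$ outside $z$, shows $v$, and has $z$ in its witness. We write $\mu_v$ for the distribution of $y^v$.*
- *(R4) For every flat $P\subseteq\Sigma^m$, writing its width as $\theta m$,*

$$\eta\,\mu'(P)+(1-\eta)\Pr_{\rm open}[y\in P,\ z\notin\mathrm{fix}(P)]\ \ge\ \max\{\eta/2,\ 1-6(\theta+q^{-1/2})\}\;\mu(P\cap\mathcal T).$$

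Informally, (R4) says that a flat of small width cannot tell an idle register from one that a single unseen change would set to any desired value.

Given a design, we give each of the $6Mq$ registers its own cells, so that $d=6Mqm$. A point $p\in\Sigma^d$ *realizes* a route $r$ if every register used by $r$ shows its assigned value. In that case, $W(p,r)$ denotes the union of the witnesses of these registers. A flat partition *captures* $(p,r)$ if the flat containing $p$ fixes every coordinate of $W(p,r)$.

Let $\mu_r$ be the product distribution in which a register assigned $v$ by $r$ follows $\mu_v$, and every unused register follows $\mu$. The *yield* of a flat partition is the probability that it captures $(p,r)$, for a uniformly random route $r$ and $p\sim\mu_r$.

**Lemma 5** *If the digraph has value at least $\kappa_1$, then there is a flat partition of width at most $12m$ and yield at least $\kappa_1^q$.*

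**Proof.** Let $A$ be a conflict-free set containing at least a fraction $\kappa_1$ of the arcs. Consider the $6m$ cells of one lane. For every pair $(a,x)$ with $a\in A$, property (R1) divides the contents that show its three assigned values into disjoint flats of width at most $6m/q$. Call these flats *accepting*.

Accepting flats for different pairs are also disjoint. If the arcs have the same type, the pairs use the same registers and differ on one of them. Otherwise the types are $j$ and $j+1$ for some $j$. The pairs then differ on vertex register $j+1$, since the arcs do not conflict.

Build the partition stage by stage. At stage $t$, the accepting flats chosen so far determine the lane $\ell_t$. If the point lies in an accepting flat of this lane, fix the cells of that flat and continue. Otherwise fix all $6m$ cells of the lane and stop. The width is at most $q\cdot6m/q+6m=12m$.

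If all arcs of $r$ lie in $A$, then every point realizing $r$ passes all $q$ stages along $r$ and is captured. At least a fraction $\kappa_1^q$ of the routes are of this kind. ∎

**Lemma 6** *For large $q$, if the digraph has value at most $\kappa_0$, then every flat partition of width at most $\gamma qm$ has yield at most $\kappa_1^q/2$.*

**Proof.** We extract a random separated set from the partition. Independently for each register, declare it closed with probability $\eta$ and draw its content from $\mu'$. Otherwise declare it open, and draw a content and a hole from the open distribution. Let $p$ be the resulting point.

If all registers of a route $r$ are open, let $p^r$ be obtained from $p$ by changing their holes, as in (R3), so that they show their assigned values. We say that $r$ *survives* if, in addition, the flat containing $p^r$ fixes $W(p^r,r)$ and fixes no hole of a register unused by $r$.

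*The survivors are separated.* Suppose that $r\ne r'$ survive and are compatible. Apply both sets of changes to $p$. They agree on shared registers, so this defines a point $p^*$. It differs from $p^r$ only at holes of registers unused by $r$, and thus lies in the flat of $p^r$. By symmetry it lies in the flat of $p^{r'}$, so the two flats coincide.

Distinct compatible routes use different sets of $3q$ registers. Hence some register is used by $r$ and not by $r'$. Its hole is fixed because $r$ survives, and free because $r'$ survives. This is a contradiction.

By Lemma 4, the probability of survival, averaged over all routes, is at most $\lambda^q$.

*Captured routes often survive.* Write a flat $P$ of the partition as a product of flats $P_b$, one for each register $b$, with widths $\theta_bm$. The probability that $r$ survives with $p^r\in P$ is a product over the registers. A register to which $r$ assigns $v$ contributes

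$$(1-\eta)\,\mu_v\{y\in P_b: W(y)\subseteq\mathrm{fix}(P_b)\}.$$

An unused register contributes the left side of (R4).

For $u\ge0$ we have $\max\{\eta/2,1-u\}\ge(\eta/2)^{2u}$. This is immediate for $u\ge1/2$, and it follows from $1-u\ge4^{-u}$ for $u\le1/2$. An unused register therefore contributes at least $(\eta/2)^{12(\theta_b+q^{-1/2})}\mu(P_b\cap\mathcal T)$.

There are $6Mq$ registers, and $\sum_b\theta_b\le\gamma q$. Summing over $P$ gives

$$\Pr[r\text{ survives}]\ \ge\ (1-\eta)^{3q}(\eta/2)^{12\gamma q+72M\sqrt q}\ \Pr_{p\sim\mu_r}[(p,r)\text{ is captured and all unused registers are typical}].$$

Averaging over $r$ and using (R2), we find that the yield is at most

$$(2/\eta)^{72M\sqrt q}\left(\frac{\lambda}{(1-\eta)^3(\eta/2)^{12\gamma}}\right)^{q}+6Mq\,2^{-q^2}.$$

The first factor is $2^{o(q)}$, since $M=O(\log q)$. By (1), the fraction in parentheses is a constant smaller than $\kappa_1$. The lemma follows. ∎

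### 4.4 A Register Design from Tournaments

Unweighted SSE treats all points alike, so we need a design whose idle distribution is uniform. We construct it from a family of overlapping sets. Let $R=4^q$ and $m=250q^3$.

**Lemma 7** *For large $q$, there are sets $S_1,\dots,S_R\subseteq[m]$ with the following properties.*

*(a) Each has size between $m/(2q)$ and $2m/q$, any two intersect, and each cell lies in at most $2R/q$ of them.*

*(b) For every $Q\subseteq[m]$ with $|Q|\le m/4$, there are sets $K\subseteq X\subseteq[R]$ with $|K|<q$ and $|X|\le9q^4$ such that $S_i\cap S_j\not\subseteq Q$ whenever $i\notin X$, $j\notin K$ and $i\ne j$.*

**Proof.** Put each cell into each set independently with probability $1/q$. By Chernoff bounds and a union bound, (a) fails with probability at most

$$2Re^{-m/(8q)}+R^2e^{-m/q^2}+me^{-R/(3q)}=o(1).$$

Call a graph on $[R]$ a *test graph* if it has $q^2$ edges and is a vertex-disjoint union of stars with at most $q$ edges each. Fix a test graph and a cell, and let $Y$ count the edges $\{i,j\}$ for which the cell lies in $S_i\cap S_j$. Then $\mathbb E Y=1$. Counting equal, adjacent and disjoint pairs of edges gives

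$$\mathbb E Y^2\le1+q^3\cdot q^{-3}+q^4\cdot q^{-4}=3.$$

Hence $\Pr[Y>0]\ge1/3$, independently for each cell. By Hoeffding's inequality, the intersections along the edges cover at most $m/4$ cells with probability at most $e^{-m/72}$. There are at most $R^{2q^2}=16^{q^3}$ test graphs, and $250/72>\ln16$. We can therefore choose the sets so that (a) holds and every test graph covers more than $m/4$ cells.

Given $Q$, join $i$ and $j$ if $S_i\cap S_j\subseteq Q$. This graph contains no test graph. Let $K$ be the set of vertices of degree at least $2q^2$. If $|K|\ge q$, we could greedily select $q$ disjoint stars with $q$ edges each, so $|K|<q$.

A maximal matching has fewer than $q^2$ edges, so the graph has a vertex cover of size less than $2q^2$. Fewer than $4q^4$ edges therefore avoid $K$. Let $X$ consist of $K$ and the endpoints of those edges. ∎

We now describe the design. A symbol consists of a *share* in $\Gamma$, one bit for each pair $\{i,j\}\subseteq[R]$, and a *tag* from a finite set to be chosen later. Tags play no part in the following rules.

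A content defines a tournament on the players $1,\dots,R$. For $i<j$, player $i$ beats $j$ if the $\{i,j\}$-bits of the cells in $S_i\cap S_j$ have even sum, and otherwise $j$ beats $i$. A player who beats all the others is the *champion*. If $i$ is the champion, the content shows the sum of the shares in $S_i$, and its witness is $S_i$.

Both $\mu$ and $\mu'$ are uniform. The open distribution draws a uniform content with a champion $i$, and a uniform hole in $S_i$. We obtain $y^v$ by adjusting the share in the hole. Thus $\mu_v$ is uniform on the contents that show $v$.

For $K\subseteq[R]$, let $D_K$ be the set of players outside $K$ who beat every member of $K$, and let $R_K=R\,2^{-|K|}$. A content is typical if both of the following hold for every $K$ with $|K|<q$:

- $|D_K|\ge(1-1/q)R_K$;
- each cell lies in $S_i$ for at most $3R_K/q$ players $i\in D_K$.

**Lemma 8** *For large $q$, this is a register design.*

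**Proof.** There is at most one champion, and all games of player $i$ are decided within $S_i$. This gives (R1), and (R3) holds by construction.

Under $\mu$, the games are independent and fair. For fixed $K$, the players outside $K$ thus belong to $D_K$ independently, each with probability $2^{-|K|}$. Since $R_K\ge2^q$, Chernoff bounds and Lemma 7(a) show that each typicality condition fails with probability $\exp(-\Omega(2^q/q^2))$. There are $2^{O(q^2)}$ conditions, so (R2) holds.

The left side of (R4) is at least $\eta\mu(P)$. This settles the case $\theta>1/4$, so assume that $\theta\le1/4$. Apply Lemma 7(b) to $Q=\mathrm{fix}(P)$, and divide $P$ into classes according to the outcomes of all games involving $K$.

Let $H$ be a class that contains a typical content. The set $D_K$ is constant on $H$. For $i\in D_K\setminus X$, each of the $R-1-|K|$ games between $i$ and the other players outside $K$ depends on a free cell. These games remain independent and fair on $H$. A uniform content has a champion with probability $R\,2^{-(R-1)}$, and so

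$$\Pr_{\rm open}[y\in H,\ i\text{ is the champion}]=\frac{\mu(H)\,2^{-(R-1-|K|)}}{R\,2^{-(R-1)}}=\frac{\mu(H)}{R_K}.$$

Given this event, the hole lies in $Q$ with probability at most $2q|S_i\cap Q|/m$. Summing over $i\in D_K\setminus X$ and using typicality,

$$\Pr_{\rm open}[y\in H,\ z\notin Q]\ \ge\ \frac{\mu(H)}{R_K}\left(|D_K|-|X|-\frac{2q}{m}\,|Q|\,\frac{3R_K}{q}\right)\ \ge\ \mu(H)\left(1-\frac2q-6\theta\right).$$

The last step uses $|X|/R_K\le9q^42^{-q}\le1/q$. These classes cover $P\cap\mathcal T$, and (R4) follows. ∎

### 4.5 The Frequency Array

It remains to turn yield into a reduction in error. We use the tournament design, and let a tag consist of one sign $\pm1$ for each subset $S\subseteq[d]$. Let $\chi_S(p)$ be the product, over $j\in S$, of the sign for $S$ in the tag of coordinate $j$.

Set $f_S(p)=\chi_S(p)$ if $p$ realizes a route $r$ with $W(p,r)=S$, and set $f_S(p)=0$ otherwise. There is at most one such route, because $S$ determines its registers and $p$ determines their values. By (R1), $f_S$ depends only on the coordinates in $S$. Define

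$$f=\sum_Sf_S,\qquad Z=\sum_pf(p)^2 .$$

A route realized by a given point is determined by its sequence of types, so $|f|\le3^q$.

**Lemma 9** *We have $Z>0$, and a flat partition with yield $Y$ has SSE exactly $Z(1-Y)$ on $f$.*

**Proof.** Let $P$ be a flat. If $S\subseteq\mathrm{fix}(P)$, then $f_S$ is constant on $P$. Otherwise, flipping the sign for $S$ at a free coordinate of $S$ shows that $f_S$ sums to zero on $P$. The SSE of the partition is therefore

$$Z-\sum_P\ \sum_{S,S'\subseteq\mathrm{fix}(P)}\ \sum_{p\in P}f_S(p)f_{S'}(p).$$

Fix $S\ne S'$. The same flip shows that $f_Sf_{S'}$ sums to zero on every flat that does not fix all of $S\cup S'$, including the whole space. Its total over the remaining flats of the partition is then also zero. So only the terms with $S=S'$ contribute.

It follows that $Z$ counts the pairs $(p,r)$ in which $p$ realizes $r$, and that the subtracted sum counts the captured pairs. Every route is realized by the same positive number of points, and $\mu_r$ is uniform on them. The captured pairs thus form a fraction $Y$ of all pairs. ∎

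We can now prove the main result.

**Theorem 1** *For every sufficiently large fixed $d$, there are $g=\Omega((d/\log d)^{1/4})$ and $\alpha=1+2^{-\Theta(g)}$ with the following property. Given a $d$-dimensional array $F$, an integer $B$ and a rational $\Delta$, it is NP-hard to distinguish between*

$$SSE^*(B)\le\Delta\qquad\text{and}\qquad SSE^*(B^g)>\alpha\Delta .$$

*The frequencies may be taken to be positive integers bounded by a function of $d$.*

**Proof.** Choose the largest $q$ with $6Mqm\le d$. Since $6Mqm=\Theta(q^4\log q)$, we have $q=\Theta((d/\log d)^{1/4})$. Surplus attributes can be given a single value, so assume that $d=6Mqm$.

Given a cyclic digraph, construct $f$ as above, and set

$$k=12m,\qquad c=\lfloor\gamma qm\rfloor,\qquad g=\frac c{k+1}=\Theta(q),\qquad \varepsilon=\frac{\kappa_1^q}4,\qquad\alpha=1+\varepsilon.$$

Let $n=|\Sigma|^d\lceil4^d/\varepsilon\rceil$, and let $F$ be the periodic array of Section 4.1. Set $B=n^{k+1}$ and $\Delta=n^dZ(1-4\varepsilon)$. Adding $3^q+1$ to every entry makes the frequencies positive and changes no SSE.

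For fixed $d$, the sets of Lemma 7 form an object of constant size, and $|\Sigma|$ is at most linear in the size of the digraph. The reduction therefore takes polynomial time.

If the digraph has value at least $\kappa_1$, then Lemmas 5, 9 and 3(a) give $SSE^*(B)\le\Delta$.

If it has value at most $\kappa_0$, then by Lemmas 6 and 9, every flat partition of width at most $c$ has SSE at least $Z(1-2\varepsilon)$. Since $B^g=n^c\le\varepsilon n^{c+1}/4^d$, Lemma 3(b) gives

$$SSE^*(B^g)\ \ge\ (1-\varepsilon)(1-2\varepsilon)\,n^dZ\ >\ (1+\varepsilon)(1-4\varepsilon)\,n^dZ=\alpha\Delta .$$

The theorem follows from Lemma 1. ∎

In these instances, $B$ grows with the digraph. An algorithm that matches the optimal error with $O(B^e)$ buckets, for any $e<g$, would thus distinguish the two cases on all large inputs. Combining this with the upper bound from [HST05] gives the following.

**Corollary 1** *Unless P = NP, we have $\Omega((d/\log d)^{1/4})\le e(d)\le(d+1)/3$ for all sufficiently large $d$. In particular, $e(d)=d^{\Theta(1)}$.*

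## 5 Error-Bounded Histograms

For one attribute, [JKM+98] gives a $(3,3)$-approximation in nearly linear time, as well as an exact polynomial-time algorithm. For many attributes and an error factor close to 1, the situation is very different.

**Theorem 2** *Let $d$, $g$ and $\alpha$ be as in Theorem 1. Unless P = NP, the error-bounded problem in dimension $d$ has no polynomial-time $(\alpha,(B^*)^{g-1})$-approximation.*

**Proof.** Run such an algorithm on the array $F$ and the limit $\Delta$ of Theorem 1. In the first case $B^*\le B$, so it returns at most $B^g$ buckets with SSE at most $\alpha\Delta$. In the second case, no such histogram exists. ∎

## 6 Workload Information

Suppose now that $w(p)$ is the probability that a point query asks for $F[p]$. The idle distribution need no longer be uniform, and we can use a register with only $m=q^2$ cells. It is a variant of the pointer function of [GPW15].

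**The design.** Arrange the cells in $q$ columns, with rows indexed by $\mathbb Z_q$. A symbol consists of a status (*live* or *dead*), a share in $\Gamma$, a pointer share in $\mathbb Z_q^q$, and a tag. A content shows $v$ if some column $i$ satisfies three conditions:

- all of its cells are live;
- its shares sum to $v$;
- its pointer shares sum to a vector $\pi$ such that, in each column $j\ne i$, the cell in row $\pi[j]$ is dead.

At most one column can qualify. The witness consists of that column and the $q-1$ cells it points to, so (R1) holds.

Under $\mu$, each column has exactly one dead cell, chosen uniformly and independently. All other components are uniform and independent. Every content is typical. Let $\nu$ be defined like $\mu$, except that each cell is dead independently with probability $2/q$. Set $\mu'=(1-1/q)\mu+\nu/q$.

The open distribution draws $y$ from $\mu$ and takes as its hole the dead cell of a uniformly random column. To form $y^v$, make the hole live. Then adjust its two shares so that the column sums to $v$ and its pointer vector lists the dead cells of $y$. This gives (R2) and (R3).

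**Lemma 10** *For large $q$, this design satisfies (R4).*

**Proof.** We may assume that $\mu(P)>0$. The left side of (R4) is at least $\eta(1-1/q)\mu(P)\ge(\eta/2)\mu(P)$. Suppose that $P$ fixes exactly $D$ cells as dead. Then

$$\Pr_{\rm open}[y\in P,\ z\notin\mathrm{fix}(P)]=(1-D/q)\,\mu(P),$$

so the left side of (R4) is also at least $(1-(D+1)/q)\mu(P)$. For large $q$, this suffices when $D<4\theta q+\log_2(q/\eta)$.

Otherwise we use $\nu$. The statuses fixed by $P$ have probability at most $q^{-D}$ under $\mu$, and at least $(2/q)^D(1-2/q)^{\theta q^2}$ under $\nu$. Hence $\nu(P)\ge2^{D-4\theta q}\mu(P)\ge(q/\eta)\mu(P)$, and so $\eta\mu'(P)\ge\mu(P)$. ∎

**Theorem 3** *For weighted SSE, Theorems 1 and 2 hold with $g=\Omega((d/\log d)^{1/3})$ and $\alpha=1+2^{-\Theta(g)}$, even for arrays with only two distinct frequencies.*

**Proof.** Use this design with the tags of Section 4.5, and let $w$ be the average of $\mu_r$ over all routes. A content in the support of $\mu$ shows no value. Each point $p$ in the support of $w$ therefore realizes exactly one route $r$. Set $f(p)=\chi_{W(p,r)}(p)$ at these points, and $f(p)=1$ elsewhere.

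Since $f^2=1$, the weighted SSE of a flat partition is

$$1-\sum_{P:\,w(P)>0}\frac1{w(P)}\Big(\sum_{p\in P}w(p)f(p)\Big)^2 . \tag{3}$$

Flipping a sign changes neither weights nor witnesses, so the uncaptured points of $P$ cancel in the inner sum. The absolute value of that sum is thus at most the captured weight in $P$, which is at most $w(P)$. Hence (3) is at least one minus the yield. If the digraph has value at most $\kappa_0$, Lemma 6 shows that (3) is at least $1-\kappa_1^q/2$ at width at most $\gamma qm$.

If the digraph has value at least $\kappa_1$, take the partition of Lemma 5. On a flat that passes all $q$ stages, $f$ is constant on the support of $w$, so that flat contributes $w(P)$ to the sum in (3). These flats have total weight at least $\kappa_1^q$. Thus (3) is at most $1-\kappa_1^q$.

The proofs of Theorems 1 and 2 now apply with $Z=1$. The weights are rational and computable in polynomial time. The dimension is $6Mq\cdot q^2=\Theta(q^3\log q)$, which gives the stated value of $g$. ∎

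## 7 Concluding Remarks

We have shown that extra buckets cannot remove the dependence of V-Optimal histogram construction on the number of attributes. Unless P = NP, matching the optimal error in polynomial time requires a size exponent that grows polynomially with $d$. This applies to every algorithm that returns disjoint boxes, whether or not they are hierarchical.

Two questions remain. We have not determined the power of $d$ in $e(d)$. Also, our hard instances give an error gap that shrinks exponentially in $g$. We do not know whether a size exponent independent of $d$ is possible when the error may exceed the optimum by a small fixed percentage.
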